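# In-Trajectory Inverse Reinforcement Learning from a Near-Optimal Expert: The Exact Worth of One Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

In-trajectory inverse reinforcement learning (IRL) learns from one ongoing trajectory and weights the log-likelihood of step $t$ by $\gamma^t$. These weights discard almost all of a long trajectory. This paper asks which weights are right when the expert is only $\epsilon$-optimal, and answers the question exactly as $\gamma\to1$. For a linear reward with $d$ features, the minimax suboptimality of a policy learned from the entire infinite trajectory tends to $\frac d2R$, where $R$ solves
$$\int_{2\epsilon/d}^{R}\frac{e^y}{y}\,dy=\frac{e^R}{R}.$$
Under ergodicity and identifiability conditions, this limit does not depend on the dynamics or on the choice of features. We also find the limit for prefixes of the trajectory, the weights that attain it, and the expert that forces it. The weights $\gamma^t$ lose at most $d/2$ for every $\epsilon$, and their loss vanishes as $\epsilon$ grows. As $\epsilon\to0$, the optimal weights are better by an unbounded factor.

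## 1 Introduction

Liu and Zhu [1] introduced in-trajectory IRL, in which a learner fits a reward and a policy to a trajectory that is still being demonstrated. Apart from a regularizer, their loss at time $t$ is $-\gamma^t\log\pi_\theta(A_t|S_t)$. They bound the regret and local regret of this loss, and leave the quality of the learned reward to future work.

With one trajectory, the factor $\gamma^t$ looks wasteful. It limits the effective sample size to the order of the horizon $H=1/(1-\gamma)$, however long the learner watches.

Removing the factor is dangerous, because the expert also discounts. Suppose the expert follows its optimal policy for $2H\log H$ steps and the optimal policy of another reward afterwards. It loses only $O(1/H)$. The law of its trajectory is absolutely continuous with respect to the law under the second policy. Hence any learner that identifies optimal experts almost surely returns the wrong reward, and loses order $H$.

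Late steps therefore reduce the learner's variance, but they are also the cheapest steps for the expert to get wrong. This raises the question of the paper: *how much is one ongoing trajectory of an $\epsilon$-optimal expert worth, and how should its steps be weighted?* From the expert's side, the question is how much value it must give up to keep its reward hidden forever.

**Contribution statement.** We make two contributions.

First, we determine the long-horizon minimax risk, including its constant, for a prefix of any length measured in horizons (Theorem 1). The upper bound holds against all history-dependent experts. It is attained by one convex program and one Newton step with explicit weights. The lower bound holds against all learners. It comes from an expert that acts on a blend of its true reward and the observer's running estimate.

Second, we locate the weights of [1] relative to this optimum (Theorem 2). They need no knowledge of $\epsilon$ and are always within $d/2$ of optimal. For nearly perfect experts, however, their risk stays at least $d/4$, while the optimum is asymptotic to $d/(2\log(d/\epsilon))$. The optimum decays this slowly even for experts that ignore the history (Proposition 3).

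## 2 Related works

**Statistical guarantees for IRL.** We use the maximum causal entropy model [2] and the discounted likelihood of [1, 3]. The sharpest rates we know for this model are those of Schlaginhaufen and Kamgarpour [4]. They prove an $O(1/N)$ excess risk from sufficiently many independent trajectories $N$, allowing misspecification. Their lower bound matches up to logarithms for an optimal expert under deterministic dynamics. We treat a different regime: one trajectory, possibly stochastic dynamics, and an expert whose errors may depend on the past.

**Suboptimal and strategic experts.** Papers [5, 6] characterize the rewards compatible with demonstrators of bounded suboptimality. Paper [7] designs stationary policies that limit the Fisher information leaked about transition probabilities. Paper [8] studies a manipulation budget in incentive design. To our knowledge, neither the minimax risk of one near-optimal trajectory nor the optimal weighting of its steps was known.

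**Borrowed tools.** One-step estimation [9] and the van Trees inequality [10] are classical. Discounted relative entropy budgets and the associated Riccati equations come from robust control [11]. Our least favorable expert resembles Kyle's insider [12], who acts on the difference between a private value and its public estimate. For non-adaptive bias, linear estimators are nearly minimax [13], and exactly so in Pinsker's high-dimensional limit [14]. Here the bias can react to past noise, and linear weighting is exactly minimax in every dimension.

## 3 Problem Formulation

Consider a Markov decision process with state space $\mathcal S$, finite action set $\mathcal A$, kernel $P$, initial state $s_0$ and discount factor $\gamma$. The reward is $r_\theta=\theta^\top\phi$, where $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ is bounded. The parameter lies in a compact convex set $\Theta$ with nonempty interior. The learner knows this model but not $\theta$. Writing $Pf(s,a)=\int f(s')P(ds'|s,a)$, the soft Bellman equations are
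$$V_\theta(s)=\log\sum_a e^{r_\theta(s,a)+\gamma PV_\theta(s,a)},\qquad \pi_\theta(a|s)=e^{r_\theta(s,a)+\gamma PV_\theta(s,a)-V_\theta(s)}.$$

A policy $q$ specifies the law $q_t$ of $A_t$ given the history $\mathcal F_t=\sigma(S_0,A_0,\dots,S_t)$. Its entropy-regularized value is
$$J_\theta(q)=E^q\sum_{t\ge0}\gamma^t\bigl[r_\theta(S_t,A_t)-\log q_t(A_t)\bigr].$$
Substituting the formula for $\pi_\theta$ and telescoping gives its suboptimality:
$$\operatorname{Gap}_\theta(q)\triangleq V_\theta(s_0)-J_\theta(q)=E^q\sum_{t\ge0}\gamma^t\operatorname{KL}\bigl(q_t\,\|\,\pi_\theta(\cdot|S_t)\bigr).\tag{1}$$
The gap is not normalized, so a poor policy has a gap of order $H$.

The learner observes the first $T\le\infty$ state-action pairs of one trajectory and outputs any policy $\hat\pi$, possibly at random. We study
$$\mathcal R_\gamma(\epsilon,T)\triangleq\inf_{\hat\pi}\ \sup_{\theta\in\Theta}\ \sup_{q:\ \operatorname{Gap}_\theta(q)\le\epsilon}E^q\operatorname{Gap}_\theta(\hat\pi).\tag{2}$$
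Throughout, $P,\phi,\Theta$ and $\epsilon>0$ are fixed, $b\triangleq2\epsilon/d$, and
$$\gamma\to1,\qquad \gamma^T\to\omega\in[0,1).$$
Watching for $\tau$ horizons gives $\omega=e^{-\tau}$, and watching forever gives $\omega=0$.

**Difficulties of solving problem (2).** (i) The expert sees the sampling noise in its own past and can amplify it, so bias and variance cannot be bounded separately. (ii) The budget holds only in expectation. The expert can behave entirely differently with probability of order $1/H$. Such events contribute to the constant in (2), although a local analysis does not see them.

## 4 Algorithm and Theoretical Analysis

We first describe the learner, then state the matching bounds, and finally examine the weights $\gamma^t$.

### 4.1 The proposed algorithm

Let $P_\theta$ be the state kernel under $\pi_\theta$ and $\mu_\theta$ its invariant law. Define the score and Fisher information by
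$$z_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s),\qquad \Sigma_\theta(s)=\sum_a\pi_\theta(a|s)\,z_\theta z_\theta^\top(s,a),\qquad I_\theta=\int\Sigma_\theta\,d\mu_\theta.$$
A *profile* is a Lipschitz function $v:[0,1]\to(0,\infty)$ with $\int_\omega^1v^2<1$. It assigns step $t$ a weight proportional to $\gamma^tv(\gamma^t)$. A constant profile gives the weights of [1]. The scale of $v$ matters only in the analysis.

**Algorithm 1: Reweighted in-trajectory IRL**

**Input:** a profile $v$ and the first $n=\min\{T,\lceil H\log H\rceil\}$ state-action pairs.

**Output:** the reward parameter $\hat\theta$ and policy $\pi_{\hat\theta}$.

1. Let $\tilde\theta$ minimize $F(\theta')=(1-\gamma^n)V_{\theta'}(s_0)-\sum_{t<n}\gamma^tr_{\theta'}(S_t,A_t)$ over $\Theta$.
2. Set $w_t\propto\gamma^tv(\gamma^t)$ with $\sum_{t<n}w_t=1$.
3. Compute $\Delta=I_{\tilde\theta}^{-1}\sum_{t<n}w_tz_{\tilde\theta}(S_t,A_t)$.
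4. Independently of the trajectory, draw $K$ with $\log K/\log H$ uniform on $[1/16,1/8]$.
5. Set $\hat\theta=\tilde\theta+\Delta$ if $H\|\Delta\|^2\le K$, and $\hat\theta=\tilde\theta$ otherwise.

**Pilot estimate** (line 1). The gradient of $F$ is the unregularized gradient of [1, Lemma 1], except that the rollout completing the prefix restarts from $s_0$. This change makes the objective convex.

**Reward update** (lines 2–5). The learner takes one Newton step on the reweighted log-likelihood, with the Fisher information as curvature. It rejects an unusually large step, which protects it against rare large deviations. The threshold is random so that the expert cannot aim at it.

**The optimal weights.** Define $0<y_-<y_+$ and $R(b,\omega)$ by
$$y_-=b+\omega y_+,\qquad \int_{y_-}^{y_+}\frac{e^y}{y^2}\,dy=(1-\omega)\frac{e^{y_-}}{y_-},\qquad R(b,\omega)=\frac{e^{y_+}}{\int_{y_-}^{y_+}e^y\,dy/y}.\tag{3}$$
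For $y\in[y_-,y_+]$, put
$$\chi(y)=\frac{y_-e^{y-y_-}}{y},\qquad x(y)=1-\int_{y_-}^y\frac{\chi(y')}{y'}\,dy',\qquad \nu=\sqrt{y_-e^{y_+-y_-}}.\tag{4}$$
The function $x(y)$ decreases from $1$ to $\omega$. Let $y(x)$ be its inverse. The optimal profile is $v^*(x)=y(x)/\nu$, extended as a constant to $[0,\omega]$. Thus the optimal weights decay more slowly than $\gamma^t$, by a total factor of $y_+/y_-$.

### 4.2 Theoretical analysis

**Assumption 1** (Ergodicity). One of the following holds.

(a) $\mathcal S$ is finite, and every state is reachable from every other state.

(b) $\mathcal S$ is a standard Borel space. There are $C_M<\infty$ and $\rho_M<1$ such that the kernel $P_\pi$ of every stationary policy has an invariant law $\mu_\pi$ with $\sup_sd_{\rm TV}(P_\pi^t(s,\cdot),\mu_\pi)\le C_M\rho_M^t$ for all $t$.

**Assumption 2** (Identifiability). For some $c_0>0$, we have $I_\theta\succeq c_0\operatorname{Id}$ for all $\theta\in\Theta$ and all $\gamma$ close to one.

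Case (a) allows deterministic dynamics, and case (b) allows continuous states. In case (a), Assumption 2 holds whenever no nonzero combination of the features has the shaping form $\text{const}+f-Pf$ (Appendix A.1).

For a profile $v$, define
$$u(x)=1-\int_\omega^xv^2,\qquad B=\int_\omega^1v,\qquad G=\int_\omega^1\frac{xv^2}{u}\,dx,\qquad R_v=\frac{b+G}{B^2}.$$

**Proposition 1.** Under Assumptions 1–2, Algorithm 1 with any profile $v$ satisfies
$$\limsup_{\gamma\to1}\ \sup_{\theta\in\Theta}\ \sup_{q:\ \operatorname{Gap}_\theta(q)\le\epsilon}E^q\operatorname{Gap}_\theta(\pi_{\hat\theta})\le\frac d2R_v.$$

The lower bound uses two more functions:
$$\kappa(x)=\frac{v(x)}{u(x)}\int_x^1v,\qquad \Gamma(x)=\int_x^1\frac{x'v(x')^2}{u(x')^2}\,dx'.$$
Up to a truncation, the least favorable expert acts at time $t$ as if its parameter were
$$(1-\kappa(\gamma^t))\,\theta+\kappa(\gamma^t)\,\hat\theta_t,$$
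where $\hat\theta_t$ is a running weighted estimate computed from the public history. The function $\Gamma$ governs the variance of its deviation. The next lemma evaluates, in order, the learner's risk, this expert's cost, and the information that it leaks.

**Lemma 1.** The system (3) has a unique solution, which is continuous in $b$. The function $v^*$ is a profile, and for $v=v^*$,
$$R_v=R(b,\omega),\qquad \int_\omega^1v^2\Gamma\,dx=b,\qquad \int_\omega^1\frac{(1-\kappa)^2}{x}\,dx=\frac1{R(b,\omega)}.$$
Moreover, $1-\kappa(x)=O(x)$ on $[\omega,1]$.

**Proposition 2.** Under Assumptions 1–2, $\liminf_{\gamma\to1}\mathcal R_\gamma(\epsilon,T)\ge\frac d2R(b,\omega)$.

These three statements give the main result.

**Theorem 1.** Under Assumptions 1–2,
$$\lim_{\gamma\to1}\mathcal R_\gamma(\epsilon,T)=\frac d2\,R\Bigl(\frac{2\epsilon}d,\omega\Bigr),$$
and Algorithm 1 with profile $v^*$ attains the limit. For $\omega=0$, and in particular for $T=\infty$, the value $R=R(b,0)$ is the unique solution $R>b$ of
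$$\int_b^R\frac{e^y}y\,dy=\frac{e^R}R.\tag{5}$$

The table lists approximate solutions of (5). Both gaps are in units of $d/2$.

| Learner's gap $R$ | 0.1 | 0.25 | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|---|---|
| Expert's gap $b$ | $1.8\times10^{-6}$ | 0.0019 | 0.032 | 0.20 | 0.77 | 3.1 |

### 4.3 The discounted likelihood

Let $\omega=0$ and $R(b)=R(b,0)$. Let $\frac d2R_{\rm disc}(b)$ be the limit superior of the worst-case risk of Algorithm 1 with $w_t\propto\gamma^t$. This learner does not use $\epsilon$.

**Theorem 2.** Under Assumptions 1–2, for every $b>0$,
$$b+\log(1+b)\ \le\ R(b)\ \le\ R_{\rm disc}(b)\ \le\ b+\log(1+b)+\delta(b),\tag{6}$$
where $\delta(b)\le1$ and $\delta(b)\to0$ as $b\to\infty$. As $b\to0$, we have $R(b)\sim1/\log(1/b)$, whereas $R_{\rm disc}(b)\ge1/2$.

For large $b$, the best learner inherits the expert's gap $\epsilon$ and pays about $\frac d2\log b$ more. The weights $\gamma^t$ match both terms. For small $b$, achieving a gap $\eta\ll d$ requires an expert whose own gap is at most $d\exp(-(1+o(1))d/(2\eta))$. This exponential barrier does not depend on strategic use of the history.

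**Proposition 3.** Let $\omega=0$, and restrict (2) to experts whose action law depends only on the time and the current state. Under Assumptions 1–2, the limit inferior of the minimax risk is at least $d/(2\log(1+10/b))$.

## 5 Conclusion

One infinite trajectory of a near-optimal discounting expert carries a finite amount of reliable information, and (5) gives its exact worth in the long-horizon limit. The discounted likelihood is the right way to extract it when the expert's gap is large compared with the number of features. For better experts, the weights should decay more slowly, as prescribed by (4).

## A Proof

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\gamma\to1$, and $H$ is assumed large. Constants may depend on the fixed problem data, the profile, and the radius $\rho$ used in the lower bounds. They do not depend on the true parameter, the expert or the time step.

### A.1 Notions

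Put $g_\theta=V_\theta(s_0)/H$ and $W_\theta=V_\theta-V_\theta(s_0)$, so that
$$\log\pi_\theta=r_\theta+\gamma PW_\theta-W_\theta-g_\theta.\tag{7}$$

**Lemma 2.** Under Assumption 1, the following hold uniformly in $\gamma$ and in $\theta$ on compact sets.

(i) $g_\theta$, $W_\theta$, $\log\pi_\theta$, $I_\theta$ and their $\theta$-derivatives of each fixed order are bounded.

(ii) For bounded $f$, the Poisson equation $U-P_\theta U=f-\int f\,d\mu_\theta$ has a solution with $\|U\|_\infty=O(\|f\|_\infty)$.

(iii) $\nabla^2V_\theta(s_0)=HI_\theta+O(1)$.

*Proof.* For $\beta\in[0,1]$, let $\mathcal L_\beta(g,W)=g+W-\beta P_\theta W$, where $g\in\mathbb R$ and $W$ is bounded with $W(s_0)=0$. This map is injective. For $\beta<1$, it equals $(\operatorname{Id}-\beta P_\theta)(W+g/(1-\beta))$. For $\beta=1$, averaging a kernel element under $\mu_\theta$ gives $g=0$, and bounded harmonic functions are constant. We claim that $\mathcal L_\beta$ has a uniformly bounded inverse.

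In case (b), the solution of $\mathcal L_\beta(g,W)=f$ has $W=\sum_{t\ge0}\beta^t(P_\theta^tf-P_\theta^tf(s_0))$, which proves the claim.

In case (a), let $s^*$ maximize $V_\theta$. From any $s$, act uniformly until the hitting time $\tau$ of $s^*$, and optimally afterwards. Since $E\tau=O(1)$, $\|V_\theta\|_\infty=O(H)$ and $1-\gamma^\tau\le\tau/H$,
$$V_\theta(s)\ge E[\gamma^\tau]V_\theta(s^*)-O(1)\ge V_\theta(s^*)-O(1).$$
By (7), all action probabilities are bounded below. Hence $P_\theta$ stays in a compact set of irreducible matrices. The claim follows from injectivity in finite dimensions and compactness.

The claim at $\beta=1$ gives (ii). The function $\mathcal L_\gamma(g_\theta,W_\theta)$ is the one-step expected reward plus entropy, so $g_\theta$, $W_\theta$ and $\log\pi_\theta$ are bounded. The Bellman equation reads
$$g+W(s)-\log\sum_ae^{r_\theta(s,a)+\gamma PW(s,a)}=0.$$
Its left side has bounded derivatives of each fixed order, and its derivative in $(g,W)$ at the solution is $\mathcal L_\gamma$. Implicit differentiation bounds the derivatives of $g_\theta$ and $W_\theta$, and hence those of $\log\pi_\theta$. The matrix $I_\theta$ is the first component of $\mathcal L_1^{-1}\Sigma_\theta$, which completes (i).

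Differentiating twice gives $\mathcal L_\gamma(\nabla^2g_\theta,\nabla^2W_\theta)=\Sigma_\theta$. Averaging under $\mu_\theta$ gives $\nabla^2g_\theta=I_\theta+O(1/H)$, which is (iii). ∎

We can now verify the sufficient condition for Assumption 2 in case (a). For a unit vector $e$, (7) shows that $e^\top z_\theta$ is within $O(1/H)$ of $e^\top\phi$ minus a shaping function. The distance from $e^\top\phi$ to the subspace of shaping functions is bounded below. So is the stationary probability of every state-action pair. Hence $e^\top I_\theta e$ is bounded below.

**The gap of a learned reward.** Let $D(\theta,\theta')=\operatorname{Gap}_\theta(\pi_{\theta'})$. The affine function $\theta\mapsto J_\theta(\pi_{\theta'})$ touches $V_\theta(s_0)$ from below at $\theta'$. Thus $D$ is the Bregman divergence of $\theta\mapsto V_\theta(s_0)$. With $e=\theta'-\theta$, Lemma 2 gives, on compact sets,
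$$D(\theta,\theta')=\tfrac H2e^\top I_\theta e+O(H\|e\|^3+\|e\|^2),\qquad \|\nabla_{\theta'}D\|=O(H\|e\|).\tag{8}$$
By Assumption 2, also $D(\theta,\theta')\ge c_0H\|e\|^2/4$ for $\theta,\theta'\in\Theta$.

**Averaging along the expert's trajectory.** Fix a base parameter $\vartheta\in\Theta$ and any policy $q$. Put
$$k_t=\operatorname{KL}(q_t\|\pi_\vartheta(\cdot|S_t)),\qquad C_t=\sum_{i<t}\gamma^ik_i,\qquad C=C_n.$$
Then $k_t=O(1)$, and $\sum_{t<n}\gamma^t\sqrt{k_t}\le\sqrt{HC}$ by Cauchy–Schwarz.

Call an adapted sequence $(c_t)$ *slow* if it vanishes from some stopping time $\sigma\le n$ onward and
$$|c_t|=O(\gamma^tH^{-3/4})\quad(t<\sigma),\qquad |c_{t+1}-c_t|=O(\gamma^tH^{-5/4})\quad(t+1<\sigma).$$

**Lemma 3.** Let $f(s,a)=O(1)$ have stationary mean $\bar f$ under $\pi_\vartheta$. There are martingale differences $\xi_t=O(1)$ such that, for every adapted $(c_t)$ with $c_n=0$,
$$\sum_{t<n}c_t\bigl(f(S_t,A_t)-\bar f\bigr)=\sum_{t<n}c_t\xi_t+O\Bigl(\sum_{t<n}|c_{t+1}-c_t|+\sum_{t<n}|c_t|\sqrt{k_t}\Bigr).\tag{9}$$
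If $(c_t)$ is slow and $EC=O(H^{1/4})$, the left side has $L^2$ norm $O(H^{-1/8})$.

*Proof.* Let $U$ solve the Poisson equation for $s\mapsto\sum_a\pi_\vartheta(a|s)f(s,a)$. Put $\eta_t=f(S_t,A_t)-\bar f+U(S_{t+1})-U(S_t)$. By Pinsker's inequality,
$$E[\eta_t|\mathcal F_t]=\sum_a\bigl(q_t(a)-\pi_\vartheta(a|S_t)\bigr)(f+PU)(S_t,a)=O(\sqrt{k_t}).$$
Take $\xi_t=\eta_t-E[\eta_t|\mathcal F_t]$ and sum the $U$ terms by parts to obtain (9). For slow coefficients, the three sums on the right have $L^2$ norms $O(H^{-1/4})$, $O(H^{-1/4})$ and $O(H^{-1/4}\sqrt{EC})$. ∎

We apply Lemma 3 entrywise to vectors and matrices.

**The weighted score.** Write $v_t=v(\gamma^t)$ and
$$\zeta_t=I_\vartheta^{-1/2}z_\vartheta(S_t,A_t),\qquad \bar\Sigma_t=I_\vartheta^{-1/2}\Sigma_\vartheta(S_t)I_\vartheta^{-1/2},\qquad Y_t=H^{-1/2}\sum_{i<t}\gamma^iv_i\zeta_i.$$
The stationary means of $\zeta_t$, $\|\zeta_t\|^2$, $\bar\Sigma_t$ and $\nabla z_\vartheta$ are $0$, $d$, $\operatorname{Id}$ and $-I_\vartheta$. Finally, set
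$$u_t=u(1)+\frac1H\sum_{i<t}\gamma^iv_i^2,\qquad B_t=\frac1H\sum_{i<t}\gamma^iv_i.$$
These are Riemann sums, because $\gamma^i-\gamma^{i+1}=\gamma^i/H$. Thus $u_t=u(\gamma^t)+O(1/H)$ and $B_t=\int_{\gamma^t}^1v+O(1/H)$. Since $\gamma^n\to\omega$, we have $u_n\to1$ and $B_n\to B$. Also $w_t=\gamma^tv_t/(HB_n)$. In one step, $v_t,u_t,B_t$ change by $O(\gamma^t/H)$, and $Y_t$ changes by $O(H^{-1/2})$.

### A.2 Proof of Lemma 1

Substituting $y=y_-s$ turns the second equation of (3) into
$$\int_1^{y_+/y_-}e^{y_-(s-1)}s^{-2}\,ds=1-\omega.$$
As $y_+$ increases from $b/(1-\omega)$, the number $y_-=b+\omega y_+$ does not decrease, and $y_+/y_-$ strictly increases from one. The integral therefore increases strictly from $0$ to $\infty$. This gives existence, uniqueness and continuity in $b$.

Let $m(y)=\int_{y_-}^y\chi$ and $M=m(y_+)$, so that $R=\nu^2/M$. From $\chi'=\chi-\chi/y$ and $\chi(y_-)=1$, we obtain
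$$x+m=\chi,\qquad (me^{-y})'=xe^{-y}.\tag{10}$$
Since $|dx|=\chi\,dy/y$, we have $v^2|dx|=e^{y-y_+}dy$. It follows that
$$u=e^{y-y_+},\qquad \frac{v^2}u|dx|=dy,\qquad \int_x^1v=\frac m\nu.$$
In particular $u(1)>0$, so $v^*$ is a profile. Integration by parts gives
$$G=\int_{y_-}^{y_+}x\,dy=\omega y_+-y_-+M=M-b.$$
As $B=M/\nu$, we get $R_v=\nu^2/M=R$.

By (10), $\Gamma=\int_{y_-}^yx(y')e^{y_+-y'}dy'=m/u$. Hence
$$\int_\omega^1v^2\Gamma\,dx=\int_{y_-}^{y_+}m\,dy=\int_{y_-}^{y_+}(\chi-x)\,dy=M-G=b.$$
Finally, $\kappa=m/\chi$, so $1-\kappa=x/\chi=O(x)$. By (10) again,
$$\int_\omega^1\frac{(1-\kappa)^2}x\,dx=\frac{e^{y_-}}{y_-}\int_{y_-}^{y_+}xe^{-y}dy=\frac M{\nu^2}=\frac1R.\qquad∎$$

When $\omega=0$, we have $y_-=b$ and $M=\chi(y_+)=\nu^2/y_+$, so $R=y_+$. The second equation of (3) is then equivalent to (5) by integration by parts.

### A.3 Proof of Proposition 1

Fix $\theta$ and an $\epsilon$-optimal expert, and take $\vartheta=\theta$. Then $EC\le\epsilon$ by (1). Let $L=\log H$ and $\Lambda=\sqrt C+L$, and note that $\Lambda=O(\sqrt H)$.

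By Azuma's inequality, a sum $\sum_{i<t}\gamma^i\xi_i$ of bounded martingale differences is $O(\sqrt HL)$ with probability at least $1-2e^{-L^2}$. Steps 1 and 2 use polynomially many such sums. Let $\mathcal E$ be the event that all of them obey this bound. Its complement has probability $o(1/H)$. Since $D(\theta,\hat\theta)=O(H)$ always, the complement contributes $o(1)$ to the risk.

**Step 1: the pilot.** Put
$$\ell_t(\theta')=g_{\theta'}+W_{\theta'}(S_t)-r_{\theta'}(S_t,A_t)-\gamma W_{\theta'}(S_{t+1}).$$
Telescoping gives $F(\theta')=\sum_{t<n}\gamma^t\ell_t(\theta')+\gamma^nW_{\theta'}(S_n)$. By (7), for fixed $\theta'$,
$$E[\ell_t(\theta)-\ell_t(\theta')|\mathcal F_t]=k_t-\operatorname{KL}(q_t\|\pi_{\theta'}(\cdot|S_t))\le k_t.$$
The gradient of $\sum_{t<n}\gamma^t(\ell_t-E[\ell_t|\mathcal F_t])$ is $O(H)$-Lipschitz. Applying Azuma's bound on a $1/H$-net of $\Theta$ shows that this gradient is $O(\sqrt HL)$ throughout $\Theta$ on $\mathcal E$. Together with first-order optimality of $\tilde\theta$, this gives
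$$(1-\gamma^n)D(\theta,\tilde\theta)\le F(\theta)-F(\tilde\theta)\le C+O(\sqrt HL\|\tilde\theta-\theta\|).$$
The quadratic lower bound on $D$ now yields, on $\mathcal E$,
$$\|\tilde\theta-\theta\|=O(\Lambda/\sqrt H),\qquad D(\theta,\tilde\theta)\le\frac C{1-\gamma^n}+O(L\Lambda).\tag{11}$$

**Step 2: the Newton step.** On $\mathcal E$, equation (9) gives
$$\max_{t\le n}\|Y_t\|=O(\Lambda),\qquad \sum_{t<n}w_t\nabla z_\theta(S_t,A_t)=-I_\theta+O(\Lambda/\sqrt H).$$
By Taylor's theorem and (11),
$$\sum_{t<n}w_tz_{\tilde\theta}(S_t,A_t)=\frac{I_\theta^{1/2}Y_n}{\sqrt HB_n}-I_\theta(\tilde\theta-\theta)+O(\Lambda^2/H).$$
Also $I_{\tilde\theta}^{-1}=I_\theta^{-1}+O(\Lambda/\sqrt H)$. Therefore $\tilde\theta+\Delta-\theta=I_\theta^{-1/2}Y_n/(\sqrt HB_n)+O(\Lambda^2/H)$. Using (8), we obtain on $\mathcal E$
$$H\|\Delta\|^2=O(\Lambda^2),\qquad D(\theta,\tilde\theta+\Delta)=\frac{\|Y_n\|^2}{2B_n^2}+O(\Lambda^3/\sqrt H).\tag{12}$$

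**Step 3: a potential function.** Condition on the independent variable $K$. Let $\sigma$ be the first time $t$ with $C_{t+1}>K/L$ or $\|Y_t\|>H^{1/8}$, capped at $n$. This is a stopping time because $k_t$ is $\mathcal F_t$-measurable. It satisfies $C_\sigma\le\min\{C,K/L\}$.

Put $\Psi_t=\|Y_t\|^2/(2u_t)$ and $\lambda_t=v_tY_t/(\sqrt Hu_{t+1})$. Expanding the square, and using $u_{t+1}-u_t=\gamma^tv_t^2/H\ge0$, gives
$$\Psi_{t+1}-\Psi_t\le\gamma^t\Bigl(\lambda_t^\top\zeta_t-\frac12\|\lambda_t\|^2\Bigr)+\frac{\gamma^{2t}v_t^2}{2Hu_{t+1}}\|\zeta_t\|^2.$$
For $t<\sigma$, we have $\|\lambda_t\|=O(H^{-3/8})$. The entropy inequality $E_qf\le\operatorname{KL}(q\|\pi)+\log E_\pi e^f$ therefore gives
$$E[\lambda_t^\top\zeta_t|\mathcal F_t]\le k_t+\tfrac12\lambda_t^\top\bar\Sigma_t\lambda_t+O(H^{-9/8}).$$
Summing up to $\sigma$,
$$E\Psi_\sigma\le EC_\sigma+\frac12E\sum_{t<\sigma}\gamma^t\lambda_t^\top(\bar\Sigma_t-\operatorname{Id})\lambda_t+E\sum_{t<n}\frac{\gamma^{2t}v_t^2}{2Hu_{t+1}}\|\zeta_t\|^2+o(1).$$
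Before $\sigma$, the increments of $\lambda_t$ are $O(1/H)$. Both sums thus have slow coefficients. By Lemma 3, the first contributes $o(1)$ and the second contributes $\frac d2G+o(1)$, uniformly in $K$. Since $u_\sigma\le u_n\to1$, averaging over $K$ gives
$$\tfrac12E\|Y_\sigma\|^2\le E\min\{C,K/L\}+\tfrac d2G+o(1).\tag{13}$$

**Step 4: the threshold.** Recall that $H^{1/16}\le K\le H^{1/8}$, and that $K$ has density $16/(KL)$ on this interval. On $\mathcal E$ there are three cases.

- Suppose $C\le K/L$. Then $\Lambda^2=o(K)$, so the Newton step is accepted and $\sigma=n$. By (12), $D(\theta,\hat\theta)=\|Y_\sigma\|^2/(2B_n^2)+o(1)$.

- Suppose $K/L<C<KL$. Then $\Lambda^2=O(C)$, so $D(\theta,\hat\theta)=O(C)$ whether or not the step is accepted. Given the trajectory, this case has probability at most $32(\log L)/L$. It contributes $o(1)\,EC=o(1)$.

- Suppose $C\ge KL$. Then $\|\hat\theta-\tilde\theta\|\le\sqrt{C/(LH)}$. By (8) and (11), $D(\theta,\hat\theta)\le(1+o(1))C/(1-\omega)$. This is at most $C/B^2$, since $B^2\le(1-\omega)\int_\omega^1v^2<1-\omega$.

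Combining the cases with (13),
$$\begin{aligned}B^2\,ED(\theta,\hat\theta)&\le E\min\{C,K/L\}+E\bigl[C\,\mathbf 1\{C>K/L\}\bigr]+\tfrac d2G+o(1)\\&=EC+E\bigl[(K/L)\mathbf 1\{K<CL\}\bigr]+\tfrac d2G+o(1).\end{aligned}$$
Integrating over $K$ bounds the second term by $16EC/L=o(1)$. As $EC\le\epsilon=db/2$, the proposition follows. ∎

### A.4 Proof of Proposition 2

**Step 1: the experts.** Fix $b'\in(0,b)$, and let $v$ be the optimal profile for $(b',\omega)$. Take the base parameter $\vartheta$ in the interior of $\Theta$, and fix $\rho>0$. Write
$$\theta(h)=\vartheta+(HI_\vartheta)^{-1/2}h.$$
The true parameter will be $\theta(h)$ with $h\in[-\rho,\rho]^d$. It lies in $\Theta$ for large $H$.

Let $\sigma$ be the first time with $\|Y_t\|>H^{1/8}$, capped at $n$. As functions of the trajectory, $Y_t$ and $\sigma$ do not depend on $h$. Define
$$N_t=\frac{Y_t-B_th}{u_t},\qquad \kappa_t=\frac{v_tB_t}{u_t},\qquad h_t=h+v_tN_t=(1-\kappa_t)h+\frac{v_tY_t}{u_t}.$$
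For $t\ge1$, the last term is $\kappa_t$ times the running estimate $Y_t/B_t$. The expert $q^h$ plays

- $\pi_{\theta(h_t)}$ for $t<\sigma$;
- $\pi_\vartheta$ for $\sigma\le t<T$;
- $\pi_{\theta(h)}$ for $t\ge T$.

Before $\sigma$, both $N_t$ and $h_t$ are $O(H^{1/8})$ and have increments $O(H^{-1/2})$. Thus $k_t=O(H^{-3/4})$ for all $t<n$, and $C=O(H^{1/4})$. These bounds also make every coefficient sequence used below slow, so the second part of Lemma 3 applies.

**Step 2: the experts are $\epsilon$-optimal.** The definitions give the exact recursion
$$N_{t+1}-N_t=\frac{\gamma^tv_t}{\sqrt Hu_{t+1}}\Bigl(\zeta_t-\frac{h_t}{\sqrt H}\Bigr),\qquad N_0=0.$$
For $t<\sigma$, Taylor's theorem gives $E[\zeta_t|\mathcal F_t]=\bar\Sigma_th_t/\sqrt H+O(H^{-3/4})$. Hence, for $j\le n$,
$$N_{j\wedge\sigma}=\sum_{t<j\wedge\sigma}\frac{\gamma^tv_t}{\sqrt Hu_{t+1}}\bigl(\zeta_t-E[\zeta_t|\mathcal F_t]\bigr)+\sum_{t<j\wedge\sigma}\frac{\gamma^tv_t}{Hu_{t+1}}(\bar\Sigma_t-\operatorname{Id})h_t+O(H^{-1/4}).$$
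By Lemma 3, the second sum is $o(1)$ in $L^2$. The first is a martingale, whose second moment is at most $E\sum_{t<j}\gamma^{2t}v_t^2\|\zeta_t\|^2/(Hu_{t+1}^2)$. Applying Lemma 3 again gives, uniformly in $j$ and $h$,
$$E\|N_{j\wedge\sigma}\|^2\le d\,\Gamma(\gamma^j)+o(1).\tag{14}$$
In particular $E\|Y_\sigma\|^2=O(1)$, so $\Pr(\sigma<n)=O(H^{-1/4})$.

We now evaluate (1). For $t<\sigma$,
$$\operatorname{KL}\bigl(q_t^h\|\pi_{\theta(h)}(\cdot|S_t)\bigr)=\frac{v_t^2}{2H}N_t^\top\bar\Sigma_tN_t+O(H^{-9/8}).$$
Each step with $\sigma\le t<T$ has divergence $O(1/H)$. These steps cost $o(1)$ in total, because $\Pr(\sigma<n)\to0$ and $\gamma^n\le1/H$ whenever $n<T$. Later steps cost nothing. Lemma 3 lets us replace $\bar\Sigma_t$ by $\operatorname{Id}$. Then (14) and Lemma 1 give
$$\operatorname{Gap}_{\theta(h)}(q^h)\le\frac d2\int_\omega^1v^2\Gamma\,dx+o(1)=\frac{db'}2+o(1)<\epsilon.$$

**Step 3: the leaked information.** Relative to its law under $\pi_\vartheta$, the observed trajectory has density
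$$\prod_{t<\sigma}\frac{\pi_{\theta(h_t)}(A_t|S_t)}{\pi_\vartheta(A_t|S_t)},$$
even if $T=\infty$. For fixed $H$, this density is positive and smooth in $h$, with bounded derivatives. Its score is
$$\Xi_h=H^{-1/2}\sum_{t<\sigma}(1-\kappa_t)\,I_\vartheta^{-1/2}z_{\theta(h_t)}(S_t,A_t),$$
which is a sum of martingale differences under $q^h$.

We have $\kappa_t=\kappa(\gamma^t)+O(1/H)$ and $1/H=O(\gamma^n)$. Hence $1-\kappa_t=O(\gamma^t)$ for $t<n$. This uses Lemma 1 if $\omega=0$ and is immediate if $\omega>0$. Lemmas 3 and 1 now give
$$E\|\Xi_h\|^2\le E\sum_{t<n}\frac{(1-\kappa_t)^2}H\bigl(\|\zeta_t\|^2+o(1)\bigr)=\frac d{R(b',\omega)}+o(1).\tag{15}$$

**Step 4: from information to suboptimality.** Given any output $\hat\pi$, let $\hat h$ minimize $h'\mapsto\operatorname{Gap}_{\theta(h')}(\hat\pi)$ over the cube. This function is nonnegative and equals $V_{\theta(h')}(s_0)$ minus an affine function. First-order optimality and (8) give
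$$\operatorname{Gap}_{\theta(h)}(\hat\pi)\ge D(\theta(h),\theta(\hat h))=\tfrac12\|\hat h-h\|^2+o(1).$$

Draw the coordinates of $h$ independently, each with density proportional to $(1-s^2/\rho^2)^2$ for $|s|\le\rho$. The joint density $p$ vanishes on the boundary of the cube and satisfies $E\|\nabla\log p\|^2=10d/\rho^2$. As in the proof of the van Trees inequality [10], integration by parts in $h$ gives
$$E\bigl[(\hat h-h)^\top(\Xi_h+\nabla\log p(h))\bigr]=d.$$
Since $E[\Xi_h|h]=0$, Cauchy–Schwarz yields
$$E\operatorname{Gap}_{\theta(h)}(\hat\pi)\ge\frac12\cdot\frac{d^2}{E\|\Xi_h\|^2+10d/\rho^2}-o(1).\tag{16}$$
Insert (15). Let $\gamma\to1$, then $\rho\to\infty$, and finally $b'\uparrow b$, using the continuity in Lemma 1. ∎

### A.5 Proof of Theorem 2

By (3),
$$\frac{e^b}b=\int_b^R\frac{e^y}{y^2}\,dy\le\frac{e^R-e^b}{b^2},$$
which is the first inequality of (6). The second follows from Theorem 1.

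For the third, apply Proposition 1 with the constant profile $v=\sqrt p$, where $p=(b+1)/(b+2)\in(1/2,1)$. Then
$$R_v=\frac bp+\sum_{k\ge0}\frac{p^k}{k+2}=b+\log(1+b)+\delta(b),$$
where
$$\delta(b)=\frac52-\frac1p-\log p-\sum_{k\ge1}\frac{2p^k}{k(k+2)}.$$
The last series tends to $3/2$ as $p\to1$, so $\delta(b)\to0$. We also have $1/p+\log p\ge1+(1-p)^2/2$, and the series is at least $2p/3+p^2/4$. Hence $\delta(b)\le1+p/3-3p^2/4\le1$.

Next, (5) implies $1\le R\log(R/b)\le e^R$. As $b\to0$, the value $R$ stays bounded by (6), so these inequalities force $R\to0$. They then give $R\log(1/b)\to1$.

Finally, let the expert be exactly $\pi_\theta$. Then $C=0$, and the Newton step is accepted on $\mathcal E$. The process $Y_t$ is a martingale, so Lemma 3 gives $E\|Y_n\|^2\to dp/2$, while $B_n^2\to p$. The complement of $\mathcal E$ is negligible because $\|Y_n\|^2=O(H)$. By (12), the risk tends to $d/4$. Thus $R_{\rm disc}(b)\ge1/2$. ∎

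### A.6 Proof of Proposition 3

Fix $b'\in(0,b)$, and put $\alpha=b'/10$ and $\rho^2=10(1+\alpha)$. Use the parametrization of Appendix A.4, now with $\kappa_t=\alpha/(\gamma^t+\alpha)$. The expert plays $\pi_{\theta((1-\kappa_t)h)}$ for $t<n$ and $\pi_\vartheta$ afterwards.

The steps after $n$ cost $o(1)$ because $\gamma^n\to0$. Expanding the divergence as before and applying Lemma 3, the gap is
$$\frac{\|h\|^2}2\int_0^1\frac{\alpha^2}{(x+\alpha)^2}\,dx+o(1)\le\frac{d\rho^2\alpha}{2(1+\alpha)}+o(1)=\frac{db'}2+o(1)<\epsilon.$$
The score has the same form as in Step 3 of Appendix A.4, with $\sigma=n$. Hence
$$\frac1dE\|\Xi_h\|^2\to\int_0^1\frac x{(x+\alpha)^2}\,dx=\log\Bigl(1+\frac1\alpha\Bigr)-\frac1{1+\alpha}.$$
Since $10/\rho^2=1/(1+\alpha)$, inequality (16) gives the lower bound $d/(2\log(1+10/b'))$. Let $b'\uparrow b$. ∎

## B Limitations

The results are limits as $\gamma\to1$ with the other problem data fixed. We give no finite-horizon error bound and report no experiments. The reward is linear, the dynamics are known, and the optimal profile uses $\epsilon$. Algorithm 1 can be run while the trajectory is ongoing, but it is not restricted to one gradient step per observation as the method of [1] is.
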